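# Partial Hard Thresholding at the Critical Step Size: Exponential Running Time and Hardness of Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding algorithms decrease a least-squares objective whenever the step size is at most the inverse of the smoothness constant. Iteration bounds for general condition numbers, however, keep the step away from this critical value. In this paper, we ask what happens at the critical value, and we answer the question for the whole partial hard thresholding (PHT) family. With noiseless data and any condition number above 3, PHT can need $2^{\Omega(s)}$ iterations to recover an $s$-sparse signal, and deciding whether it ever succeeds is PSPACE-complete. The constant 3 is sharp. With general data and a nearly orthogonal design, raising the freedom parameter by one can turn polynomial running time into exponential running time. Finally, computing any fixed point of hard thresholding at the critical step is PLS-complete, although it takes polynomial time at any fixed fraction of that step.

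## 1 Introduction

The subject of this paper is the running time of hard thresholding on the problem of minimizing $F(x)=\frac12\|y-Ax\|^2$ over $k$-sparse vectors. Two standard algorithms are hard thresholding pursuit (HTP) [3] and orthogonal matching pursuit with replacement (OMPR) [6]. They are the extreme members of the family PHT($r$) [7], which replaces at most $r$ indices and then refits the coefficients. If $F$ has smoothness constant $\rho^+$, the natural step size is $\eta=1/\rho^+$, the largest for which smoothness guarantees descent (see, e.g., [4]). We call it the *critical* step size.

Earlier analyses are of two kinds. The first assumes a well-conditioned design and a signal that dominates the noise, and obtains recovery in $O(s)$ iterations [2]. Theorem 3 of Shen and Li [15] is of this kind, and it allows the critical step. The second kind allows any condition number but requires $\eta<1/\rho^+$. It includes the finite termination of HTP [3], the convergence theory of Beck and Eldar [1], and Proposition 2 of [15], by which PHT($r$) stops or recovers the support in $O(s\kappa\log\kappa)$ iterations. At the critical step the objective still decreases strictly, so the strict inequality looks like a convenience. Is it?

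We show that it is not. We know of no earlier superpolynomial lower bound on the time these algorithms take to stop, although one is known for the Lasso path [11]. Hardness results for sparse least squares, from [12] to the recent condition-number barrier of [10], concern competing with the global optimum. Ours concerns stationary points of an arbitrarily well-conditioned problem.

The closest techniques come from symmetric threshold networks. These can have exponential transients [5] and simulate polynomial space [13], and finding their stable states is PLS-complete [14]. Those results do not apply here, because a descending step size forces the weight matrix to be *positive semidefinite*. Enlarging the diagonal to achieve this creates new stable states. Most of our work goes into this constraint.

**Contribution.** At the critical step size, we prove an exponential lower bound and PSPACE-completeness for noiseless recovery, for every $r$ and with a sharp threshold on the condition number. We separate consecutive values of $r$ exponentially. We also prove that stationarity is PLS-complete, which is a barrier for all algorithms.

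**Roadmap.** Section 2 states the results, Section 3 isolates the two main lemmas, and Section 4 concludes. Complete proofs are in Appendices A and B.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_T$ for the indicator of $T$. The signal $\bar x$ has support $S$ of size $s$ and smallest non-zero magnitude $\bar x_{\min}$. The extreme values of $\|Av\|^2$ over $m$-sparse unit vectors are $\rho_m^-$ and $\rho_m^+$, and $\kappa=\rho^+_{2k}/\rho^-_{2k}$. Data are rational, and the *size* of an instance is its bit length.

## 2 Partial Hard Thresholding at the Critical Step

Let $x$ be the current iterate and $T$ its index set. PHT($r$) forms
$$z=x-\eta\nabla F(x)$$
and selects $k$ indices carrying the largest possible norm of $z$, subject to dropping at most $r$ indices of $T$. It then minimizes $F$ on the selected set. If $|T|=k$, the selection amounts to adding the $r$ largest outside entries of $z$ and keeping the best $k$. From $x=0$ and $T=\emptyset$, it takes the $k$ largest entries. The algorithm stops at the first stationary iterate.

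**Definition 1.** A $k$-sparse vector $x$ is *$\eta$-stationary* if it is a nearest $k$-sparse vector to $x-\eta\nabla F(x)$.

Equivalently, $\nabla F(x)$ vanishes on the support, and $\eta\|\nabla F(x)\|_\infty$ is at most the $k$-th largest magnitude in $x$. This is the $L$-stationarity of [1] with $L=1/\eta$. It describes the fixed points of iterative hard thresholding and of every PHT($r$).

### 2.1 Iteration Complexity

We first record two easy regimes.

**Proposition 2.** *If $\eta\rho_{2r}^+\le1$, then PHT($r$) terminates. Moreover:*

*(a) If $\eta\rho^+_{2r}\le1-\gamma$ with $\gamma>0$, it stops within $\frac{k}{\gamma\eta\rho^-_{2k}}\cdot\mathrm{poly}(\text{size})$ iterations.*

*(b) If $y=A\bar x$, $k=s$, $\eta=1/\rho^+_{2s}$ and $\kappa<3$, it reaches $\bar x$ within $O\big(\frac{s}{3-\kappa}\log\frac{2\|\bar x\|}{\bar x_{\min}}\big)$ iterations.*

The proposition is included for contrast. Part (a) follows the descent argument of [15, Lemma 11]. The condition in (b) corresponds to a restricted isometry constant below $1/2$, essentially the condition obtained for OMPR in [6]. Our theorems show that both parts break down just outside their hypotheses.

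Call an instance *normalized* if $A$ has full column rank and $\rho^+_{2k}=\|A\|^2=1$. Then $\eta=1$ is critical for both the restricted and the global smoothness constant.

**Theorem 3.** *Fix $\delta>0$. Consider normalized instances with $y=A\bar x$, $k=s$ and $\kappa\le3+\delta$, and run PHT($r$) from zero with $\eta=1$.*

*(i) For infinitely many $s$, there is an instance of dimension $O(s)$ and size $\mathrm{poly}(s)$ on which, for every $r$, the algorithm reaches $\bar x$, but only after $2^{\Omega(s)}$ iterations.*

*(ii) For every choice of $r$, deciding whether the algorithm reaches $\bar x$ is PSPACE-complete.*

During the long phase in (i), the objective decreases at every iteration while the iterate contains only one correct index. The comparisons that drive this phase are strict, so it persists for $\eta$ slightly below 1. Since $\nabla F(\bar x)=0$, the signal condition of [15, Proposition 2] holds. Hence the constant in that bound cannot be uniform over $\eta\in(0,1/\rho^+_{2s})$.

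For a general response $y$, no bound on $\kappa$ above 1 helps. The freedom parameter now matters, because part (a) of Proposition 2 involves only $\rho^+_{2r}$.

**Theorem 4.** *Fix $\delta>0$ and an integer $q\ge1$. For infinitely many $k$, there is a normalized instance of dimension $O(k)$ and size $\mathrm{poly}(k)$, with $\kappa\le1+\delta$, such that for $\eta=1$:*

*(i) if $r\ge q$, then PHT($r$) started from zero performs $2^{\Omega(k/q)}$ iterations;*

*(ii) if $r<q$, then PHT($r$) stops within $\mathrm{poly}(k)$ iterations from every starting point.*

The case $q=1$ covers OMPR and HTP at once. For $q>1$, one more replacement per iteration is exponentially costly. This contrasts with the bounds and experiments of [15], where more freedom reduces the iteration count.

### 2.2 Hardness of Stationarity

One might hope to reach a fixed point by another method. Recall that PLS [8] is the class of local search problems with polynomial-time computable costs and improving moves.

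**Theorem 5.** *For every $\delta>0$, computing a $1$-stationary point of a normalized instance with $\kappa\le1+\delta$ is PLS-complete.*

Thus a polynomial-time algorithm for this task would solve every problem in PLS. On the same instances, Proposition 2 finds a $(1-\gamma)$-stationary point in time $\mathrm{poly}(\text{size},1/\gamma)$ for $0<\gamma\le\frac12$.

## 3 Proof Sketch

Let $\Psi$ be a quadratic function on $\mathbb R^n$, with $\nabla\Psi(\xi)=c+J\xi$. At a state $\xi\in\{0,1\}^n$, call bit $i$ *unstable* if $(2\xi_i-1)\,\partial_i\Psi(\xi)<0$. A state with no unstable bit is *stable*.

We encode bit $i$ by two coordinates $i^+$ and $i^-$, one of which is in the support. We arrange that their entries in $z$ are about $1\pm\varepsilon\,\partial_i\Psi(\xi)$. Thresholding then flips unstable bits. The matrix $J$ enters through $I-A^\top A$, so the condition $\|A\|\le1$ requires $\Psi$ to be convex. The next two lemmas say that convexity does not simplify these dynamics.

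**Lemma 6.** *Given a fully quantified 3-CNF formula with $\nu$ variables and $m$ clauses, one can construct in polynomial time a strictly convex quadratic $\Psi$ on $n=O(\nu+m)$ bits, and an index $o$, with the following properties. Start from $\xi=0$ and repeatedly flip an unstable bit.*

1. *At every state visited, no partial derivative vanishes and at most one bit is unstable.*
2. *The process stops after at least $2^\nu$ flips.*
3. *If the formula is false, $\xi_o$ stays $0$. If it is true, $\xi_o$ stays $0$ until the last flip, which sets it.*

The first property makes the trajectory independent of $r$. In a convex quadratic, a bit with small weights cannot overpower a bit with large weights. We therefore hold the large bit exactly at its threshold, where an arbitrarily weak signal can release it.

**Lemma 7.** *Finding a stable state of a convex quadratic with rational coefficients is PLS-hard.*

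The proof starts from local max-cut. It first makes the weights at each bit polynomially related, although they vary exponentially across the instance. It then splits each bit into many small pieces, so that a large convex term can be added and almost cancelled by linear terms.

## 4 Conclusion and Future Work

We have shown that the inequality $\eta<1/\rho^+$ marks a real change in complexity, both for PHT and for the stationarity condition that it enforces.

These are worst-case results. The matrices have full column rank and the constructions use exponentially close comparisons, so they do not predict slow behavior on random designs. It remains open whether exponential running time survives a random perturbation of $y$ alone, and what happens at $\kappa=3$ exactly.

## A Proofs for Section 2

We may specify an instance by $H=A^\top A\succ0$ and $b=A^\top y$. Indeed, a rational $A$ is obtained in polynomial time from an $LDL^\top$ factorization, by writing each pivot as a sum of rational squares (as in [10, Lemma 3.2]). Then take $y=AH^{-1}b$.

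Every "small enough" or "large enough" choice below is governed by norms and inverses of rational matrices of polynomial size, uniformly over supports. It can therefore be made with polynomially many bits.

### A.1 Proof of Proposition 2

Let $x$ be a non-stationary iterate with index set $T$. Its gradient $g$ vanishes on $T$. Let $I$ and $O$ be the entering and leaving sets, so $|I|=|O|\le r$. The set $I$ contains a largest entry of $g$, and $O$ contains a smallest entry of $x_T$. Also $\eta|g_j|\ge|x_i|$ for all $j\in I$ and $i\in O$.

Suppose $\eta\rho^+_{2r}\le1-\gamma$ with $\gamma\ge0$. Comparing the next iterate $x^+$ with $x-\eta g_I-x_O$ gives
$$
\begin{aligned}
F(x)-F(x^+)&\ge\eta\|g_I\|^2-\frac{1-\gamma}{2\eta}\big(\eta^2\|g_I\|^2+\|x_O\|^2\big)\\
&\ge\frac{\eta^2\|g\|_\infty^2-\min_{i\in T}x_i^2}{2\eta}+\frac{\gamma\eta}{2}\|g\|_\infty^2 .
\end{aligned}\tag{1}
$$
This is positive, so no index set repeats.

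(a) Let $x^*$ be the final iterate. Restricted strong convexity gives $F(x)-F(x^*)\le k\|g\|_\infty^2/(2\rho^-_{2k})$. By (1), this gap contracts by the factor $1-\gamma\eta\rho^-_{2k}/k$. The restricted minima of $F$ are rationals of polynomial size, so a non-zero gap lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The bound follows.

(b) Scale so that $\eta=1$, and suppose $T\ne S$. Put $U=S\cup T$, $M=S\setminus T$ and $N=T\setminus S$. The matrix $G=(H_{UU})^{-1}$ has spectrum in $[1,\kappa]$, and $(x-\bar x)_U=Gg_U$, where $g_U\ne0$ is supported on $M$.

Hence $x_N=G_{NM}g_M$. This off-diagonal block has norm at most $\|G-\frac{\kappa+1}{2}I\|\le\theta:=\frac{\kappa-1}{2}<1$. Since $|M|=|N|$, we get $\min_T|x_i|\le\theta\|g\|_\infty$, so $x$ is not stationary.

Also $F(x)=\frac12g_U^\top Gg_U\le\frac12\kappa s\|g\|^2_\infty$. By (1), $F$ contracts by the factor $1-(1-\theta^2)/(\kappa s)$. Finally, $\bar x_{\min}^2/(2\kappa)\le F(x)\le F(0)\le\|\bar x\|^2/2$ while $T\ne S$. ∎

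### A.2 Proof of Theorem 3

The following lemma lets us prescribe the first support.

**Lemma 8.** *Let $0\prec H\prec I$, $h\in(0,1)$ and $|T_0|=k$. Add a coordinate $x_0$ and put*
$$F'(x_0,x)=F(x)+\tfrac h2\big(x_0+\tau\langle\mathbf 1_{T_0},x\rangle-R\big)^2 .$$
*As $\tau\to0$, the Hessian of $F'$ tends to $\mathrm{diag}(h,H)$. Fix $\tau>0$ and take $R$ large. Then PHT($r$) on $F'$, started from zero with $\eta=1$ and sparsity $k+1$, first selects $\{0\}\cup T_0$. It keeps index $0$ forever and otherwise follows PHT($r$) on $F$ from $T_0$.*

*Proof.* The entries of $\nabla F'(0)$ that grow with $R$ are exactly those in $\{0\}\cup T_0$. On any index set containing $0$, minimization makes the added square vanish. The other coordinates of the iterate and gradient are therefore those for $F$. Meanwhile $x_0=R-\tau\langle\mathbf 1_{T_0},x\rangle$ is the largest entry of $z$. ∎

Take $\Psi$ and $o$ from Lemma 6. Scale $\Psi$ so that $|\partial_i\Psi|\ge1$ along the run, and let $B$ bound all $|\partial_i\Psi|$ on $\{0,1\}^n$.

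**The instance.** Let $s=Cn$ for a large integer $C=C(\delta)$. The coordinates form two sets $S$ and $D$. The set $S$ has size $s$. The set $D$ consists of $n$ pairs $i^\pm$ and $s-n$ *pinned* coordinates. A state $\xi$ is encoded by the $s$-set $T(\xi)\subset D$ containing the pinned coordinates, each $i^+$ with $\xi_i=1$, and each $i^-$ with $\xi_i=0$. Put
$$\bar x=-2\cdot\mathbf 1_S,\qquad H=I-\frac{\mathbf 1\mathbf 1^\top}{3s}-\varepsilon E,\qquad F(x)=\tfrac12(x-\bar x)^\top H(x-\bar x).$$

Fix distinct $u,u'\in S$. We claim that $E\succ0$ can be chosen so that $w=E(\mathbf 1_{T(\xi)}-\bar x)$ satisfies, for every $\xi$,
$$
\begin{gathered}
w_{i^\pm}=\pm\partial_i\Psi(\xi),\qquad w_j=1\ \ (j\text{ pinned}),\\
w_u=3B(1-2\xi_o),\qquad w_j\ge3B\ \ (j\in S\setminus\{u\}).
\end{gathered}\tag{2}
$$
Let $E_{DD}$ be the direct sum of the identity on the pinned coordinates and
$$\frac12\begin{pmatrix}J&-J\\-J&J\end{pmatrix}+\begin{pmatrix}I&I\\I&I\end{pmatrix}\succ0$$
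on the pairs. The desired $w_D$ differs from $E_{DD}\mathbf 1_{T(\xi)}$ by a vector $b'$ independent of $\xi$. Let column $u$ of $E_{DS}$ be $-6B\,\mathbf 1_{\{o^+\}}$. Choose column $u'$ so that $2E_{DS}\mathbf 1=b'$, with all other columns zero.

Finally, let $E_{SS}=\frac{3B}2I+\Lambda G$. Here $G$ is the identity except for the block $\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$ on $(u,u')$. Then $G\succ0$, and $G\mathbf 1$ is $0$ at $u$ and $1$ elsewhere. For large $\Lambda$, we obtain (2) and, by a Schur complement, $E\succ0$.

Thus $H\prec I$ and $\lambda_{\min}(H)\ge\frac{s-n}{3s}-O(\varepsilon)$. The latter exceeds $1/(3+\delta)$ for large $C$ and small $\varepsilon$.

**Supports that meet $S$.** We have $z=\bar x+(I-H)(x-\bar x)$, and $z=x$ on the current set $T$. Suppose $T$ misses $m$ indices of $S$. At $\varepsilon=0$ we get $z=\bar x+t\mathbf 1$ with $3st=st+2m$, so $t=m/s$.

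If $m<s$, every magnitude in $z_S$ therefore exceeds every magnitude in $z_D$ by at least $2/s$. The strict ordering persists for small $\varepsilon$. Once one index of $S$ has entered, each iteration adds $\min\{r,m\}$ more and drops none of them. So $\bar x$ is reached within $s$ further iterations.

**The supports $T(\xi)$.** Here $m=s$, so $x=\mathbf 1_T+O(\varepsilon)$ and
$$z=\bar x+(1+\zeta)\mathbf 1+\varepsilon w+O(\varepsilon^2),\qquad\zeta=\frac1{3s}\sum_{j\in T}(x_j-1).$$
Summing over $T$ gives $2s\zeta=\varepsilon\sum_Tw_j+O(\varepsilon^2)$, so $|2\zeta|\le\varepsilon B+O(\varepsilon^2)$. Up to $O(\varepsilon^2)$,
$$|z_j|-(1+\zeta)=\begin{cases}\varepsilon w_j,&j\in D,\\-2\zeta-\varepsilon w_j,&j\in S.\end{cases}$$

Consider a state of the run with $\xi_o=0$. By (2), exactly $s$ magnitudes exceed $1+\zeta$. They form $T(\xi')$, where $\xi'$ is $\xi$ with its unstable bit flipped, if there is one. At most one replacement is needed, so every PHT($r$) moves to $T(\xi')$, or stops if $\xi$ is stable. If instead $\xi_o=1$, then $|z_u|$ is the largest magnitude and $u$ enters.

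Hence PHT($r$) started at $T(0)$ performs at least $2^\nu$ iterations, and it reaches $\bar x$ exactly when the formula is true.

**Conclusion.** Apply Lemma 8 with $h=\frac12$, $T_0=T(0)$ and small $\tau$. The data remain noiseless, with signal $(R,\bar x)$. Add one isolated coordinate with objective term $x^2/2$. It is never selected, and it normalizes the instance with $\kappa\le3+\delta$.

A true formula with one clause gives (i). Truth of quantified 3-CNF formulas is PSPACE-complete [16], which gives hardness in (ii). Membership holds because each iterate is determined by its index set and has polynomial size. ∎

### A.3 Proof of Theorem 4

Take $\Psi$ from Lemma 6 for a formula with one clause. Give bit $i$ two bundles $i^+$ and $i^-$ of $q$ coordinates each, and let $k=qn$. The set $T(\xi)$ contains bundle $i^+$ if $\xi_i=1$, and bundle $i^-$ otherwise. Let $p_i$ be $\pm1$ on $i^\pm$ and zero elsewhere. For a small fixed rational $\beta>0$, put
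$$P=\frac1{2q}\sum_ip_ip_i^\top,\qquad E=\frac1{2q}\sum_{i,j}J_{ij}\,p_ip_j^\top,$$
$$H=I-\beta(I-P)-\varepsilon E,\qquad b=\Big(1-\frac\beta2\Big)\mathbf 1+\varepsilon\sum_i\Big(c+\frac12J\mathbf 1\Big)_i\,p_i .\tag{3}$$
The matrix $P$ is a projection, and $E$ is positive definite on its range. So $(1-\beta)I\preceq H\prec I$ for small $\varepsilon$.

For $T=T(\xi)$ we have $(I-P)\mathbf 1_T=\frac12\mathbf 1$. By this and symmetry, the restricted minimizer equals $1+t_i$ on the selected bundle of bit $i$, with $t_i=O(\varepsilon)$. Write $a_i=(2\xi_i-1)\partial_i\Psi(\xi)$. Then $z=b+(I-H)x$ equals
$$1+\tfrac\beta2t_i\pm\varepsilon a_i+O(\varepsilon^2),$$
with the plus sign on the selected bundle and the minus sign on the other. Since $z=x$ on $T$, we get $t_i=\varepsilon a_i/(1-\beta/2)+O(\varepsilon^2)$. The two values are thus $1+t_i$ and $1-(1-\beta)t_i+O(\varepsilon^2)$.

So a stable bit has only its selected bundle above 1, and an unstable bit has only its other bundle above 1. For $r\ge q$, PHT($r$) follows the run of Lemma 6.

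For $r<q$, every $2r$-sparse $v$ satisfies $\|Pv\|^2\le\frac rq\|v\|^2$, by Cauchy–Schwarz in each pair of bundles. Hence $\rho^+_{2r}\le1-\beta/q$.

Apply Lemma 8 with $h=1-\beta$, $T_0=T(0)$ and small $\tau$. Add an isolated block of $2q$ coordinates with Hessian $(1-\beta)I+\beta\mathbf 1\mathbf 1^\top/(2q)$ and no linear term. The instance is now normalized, with $\kappa\le1+\delta$. The block is never selected during the run above, which proves (i). For $r<q$ we still have $\rho^+_{2r}\le1-\beta/(2q)$, so Proposition 2(a) gives (ii). ∎

### A.4 Proof of Theorem 5

For membership, take $k$-sets as solutions, single swaps as moves, and the restricted minimum of $F$ as the cost. Costs can be scaled and rounded to integers without changing their order. By (1) with $r=1$, a local optimum yields a $1$-stationary point.

For hardness, take a convex $\Psi$ as in Lemma 7, scaled so that $c$ and $J$ are integral. Replace $(c,J)$ by $(4c+\mathbf 1,4J)$. A stable state of the new function is stable for the old one. Moreover, every $\partial_i\Psi$ is now an odd integer on $\{0,\frac12,1\}^n$.

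Take $E$ and $b$ from (3) with $q=1$ and $\beta=0$. Set $A=I-\frac\varepsilon2E$, $y=b$ and $k=n$. Since $E\succeq0$ annihilates the indicator of each pair $\{i^+,i^-\}$, the instance is normalized for small $\varepsilon$, with $\kappa\le1+\delta$.

Let $x$ be $1$-stationary, with support $T$. If $|T|<n$, then $\nabla F(x)=0$, so $x=A^{-1}y=\mathbf 1+O(\varepsilon)$ is not sparse. Hence $|T|=n$ and $x=\mathbf 1_T+O(\varepsilon)$. Put $\xi_i=(1+\langle p_i,\mathbf 1_T\rangle)/2$. Using $E\mathbf 1=0$, we find
$$z_{i^\pm}=1\pm\varepsilon\,\partial_i\Psi(\xi)+O(\varepsilon^2).$$
Exactly one entry of each pair exceeds 1, and stationarity forces $T$ to consist of these entries. So $\xi$ is Boolean and stable. ∎

## B Technical Lemmas

### B.1 Proof of Lemma 6

**Components.** The bits are ordered and are of two kinds. A *condition* is an inequality $\tau(\xi)>0$, where $\tau$ is affine, has bounded integer coefficients, and takes only odd values on Boolean states.

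- A *gate* $i$ has a condition $\tau_i>0$ on earlier bits.
- A *latch* $i$ is followed by its *output*, the gate $i+1$ with $\tau_{i+1}=2\xi_i-1$. No other bit reads the latch. The latch has an *arm* $a_i$, which is a sum of earlier gates. It also has a *trigger* $\tau_i>0$, a condition on any gates other than its output.

For a large constant $R$, let $\lambda_i=R^{-i}$ and $\mu=\lambda_n/(Rn)$. Define
$$\Psi=\sum_i\lambda_i(\xi_i^2-\xi_i)+\sum_{\text{gates}}2\lambda_i\xi_i\tau_i+\sum_{\text{latches}}\xi_i\big(\lambda_i(3a_i-2)+\mu\tau_i\big).$$
Its Hessian has $J_{ii}=2\lambda_i$. For $i<j$, it has $|J_{ij}|=O(\lambda_j)=O(R^{-(j-i)/2})\sqrt{\lambda_i\lambda_j}$. After diagonal scaling it is strictly diagonally dominant, so $J\succ0$.

For a gate,
$$\partial_i\Psi=\lambda_i\big(2\tau_i+2\xi_i-1+O(1/R)\big),$$
which has the sign of $\tau_i$. So a gate is unstable exactly when it disagrees with its condition.

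For a latch,
$$\partial_i\Psi=\lambda_i(3a_i-3+2\xi_i)+\mu\tau_i+4\lambda_{i+1}\xi_{i+1}.$$
In the run below, arms take values in $\{0,1\}$, and a latch with $\xi_i=0$ and $a_i=1$ has output $0$. In such states no derivative vanishes. A latch at $0$ is unstable exactly when it is armed and triggered. A latch at $1$ is unstable exactly when it is not armed.

**Wiring.** We use the request–acknowledge handshake of asynchronous circuits. Module $j$, for $1\le j\le\nu+1$, has a request gate $\mathrm{req}_j$ and two answers $Y_j^0,Y_j^1$. Write $Y_j=Y_j^0+Y_j^1$. The condition of $\mathrm{req}_1$ is always true. In all formulas, the name of a latch stands for its output.

For $j\le\nu$, the gate $\mathrm{req}_j$ is followed by these latches, where $v\in\{0,1\}$:

| latch | arm | trigger |
|---|---|---|
| $\alpha^v$ | $\mathrm{req}_j$ | $Y^v_{j+1}-X_j\ge1$ |
| $X_j$ | $\alpha^0+\alpha^1$ | $Y_{j+1}\le0$ |
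| $\beta^v$ | $X_j$ | $Y^v_{j+1}\ge1$ |
| $\gamma$ | $\beta^0+\beta^1$ | $Y_{j+1}\le0$ |
| $Y_j^v$ | $\gamma$ | $\alpha^v+\beta^v\ge\theta_v$ |

Here $(\theta_0,\theta_1)=(2,1)$ if the $j$-th quantifier is existential, and $(1,2)$ if it is universal. Next comes $\mathrm{req}_{j+1}$, with condition
$$2\,\mathrm{req}_j-\alpha^0-\alpha^1+X_j-\beta^0-\beta^1\ge2 .$$

Module $\nu+1$ has latches $c_t$ and $c_t'$ for $1\le t\le m$. Both are armed by $c_{t-1}$, where $c_0=\mathrm{req}_{\nu+1}$. Their triggers say that clause $t$ is, respectively, true and false under $(X_1,\dots,X_\nu)$. The answers are $Y^1_{\nu+1}=c_m$ and $Y^0_{\nu+1}=\sum_tc_t'$.

**The run.** Suppose all bits after $\mathrm{req}_j$ are $0$, and $X_1,\dots,X_{j-1}$ are held fixed. We claim the following.

- If $\mathrm{req}_j$ rises, the later bits flip with only one unstable at a time. The last flip, and only that one, raises an answer $Y_j^v$. Here $v$ is the truth value of the remaining formula.
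- If $\mathrm{req}_j$ then falls, the later bits return to $0$ in the same manner. The answer falls last.

For $j=\nu+1$, the latches and their outputs rise in order, up to the first false clause or up to $c_m$. They fall in the same order.

Let $j\le\nu$, and assume the claim for $j+1$. After $\mathrm{req}_j$ rises, the table forces the following sequence. Each latch flip is followed at once by the flip of its output.

1. $\mathrm{req}_{j+1}$ rises, module $j+1$ answers $v$ with $X_j=0$, and $\alpha^v$ rises.
2. $\mathrm{req}_{j+1}$ falls, module $j+1$ resets, and $X_j$ rises.
3. $\mathrm{req}_{j+1}$ rises, module $j+1$ answers $v'$ with $X_j=1$, and $\beta^{v'}$ rises. The term $-X_j$ keeps the other $\alpha$ from firing.
4. $\mathrm{req}_{j+1}$ falls, module $j+1$ resets, and $\gamma$ rises.
5. Exactly one of $Y_j^0,Y_j^1$ is triggered, namely the correct one, and it rises.

When $\mathrm{req}_j$ falls, the raised latches fall in table order, each disarming the next. Meanwhile $\mathrm{req}_{j+1}$ stays $0$. The other $\beta$ is not triggered, because $Y_{j+1}=0$. The other answer is not triggered, because the $\alpha$'s and $\beta$'s only fall. Finally, $X_j$ changes only while all later modules are idle and unarmed. This proves the claim.

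From $\xi=0$, only $\mathrm{req}_1$ is unstable. The last module is then called $2^\nu$ times. Take $o$ to be the output of $Y_1^1$. ∎

### B.2 Proof of Lemma 7

A *local maximum* of a function on Boolean states is a state at which no single flip increases the function. We use the theorem of [14]: finding a local maximum of the cut weight $W:\{0,1\}^m\to\{0,\dots,2^B-1\}$ of a graph with non-negative integer weights is PLS-complete. We reduce from this problem in three steps.

#### Step 1: separating the scales

Let $W_j=\lfloor W/2^{B-j}\rfloor$. Then $W_0=0$, $W_B=W$, and $W_j-2W_{j-1}\in\{0,1\}$.

Each level $j=1,\dots,B$ has two $m$-bit registers and a selector bit. The selector designates one register as the active cut $X_j$ and the other as the spare cut $X_j'$. Keeping a spare copy is a device from [9, 14].

Fix $X_0$ arbitrarily. Let $X_{B+1}$ be the first improving neighbor of $X_B$, or $X_B$ itself if there is none. Let $v_j$ be $W_j(X_j)-2W_{j-1}(X_{j-1})$ clipped to $[-1,2]$. The *target* of level $j$ is $X_{j-1}$ if $v_j=-1$, and $X_{j+1}$ otherwise. Put
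$$u_j=40m(v_j+1)+\#\{\text{bits where }X_j'\text{ agrees with the target}\},\qquad\Phi=\sum_j4^{-j}u_j .$$
Then $0\le u_j\le121m$, and $u_j$ depends only on the set $V_j$ of bits in levels $j-1,j,j+1$.

**Lemma 9.** *At a local maximum of $\Phi$, the cut $X_B$ is a local maximum of $W$.*

*Proof.* A spare bit affects only its own agreement count, so every spare cut equals its target. A flip of selector $j$ that increased $v_j$ would change $\Phi$ by at least
$$4^{-j}\big(40m-m-4m-121m/4\big)>0,$$
where the losses come from $u_j$, $u_{j-1}$ and $u_{j+1}$, in that order. So no such flip exists.

In particular $v_j\neq-1$, since replacing $X_j$ by $X_{j-1}$ would give $v_j\in\{0,1\}$. Hence $X_j'=X_{j+1}$ for all $j$.

Now $v_1\le1$. If $v_j\le1$, then $W_j(X_{j+1})\le W_j(X_j)$, for otherwise flipping selector $j$ would increase $v_j$. For $j<B$ this implies $v_{j+1}\le1$. By induction, $W(X_{B+1})\le W(X_B)$. ∎

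#### Step 2: a graded quadratic

Let $Q(x)=\sum_i\theta_ix_i+\sum_{i<j}w_{ij}x_ix_j$, with $w_{ji}=w_{ij}$. We call $\partial_iQ$ the *field* at bit $i$. At a local maximum, the field is non-negative on bits equal to 1 and non-positive on bits equal to 0.

Call $Q$ *$K$-graded* if each bit has a scale $\lambda_i>0$ such that $\theta_i$ and all $w_{ij}$ lie in $\lambda_i\{-K,\dots,K\}$. A *coloring* gives $i$ and $j$ different colors whenever $w_{ij}\ne0$.

**Lemma 10.** *One can construct in polynomial time a $K$-graded $Q$, with $K$ polynomially bounded, and a coloring with ten colors, such that every local maximum of $Q$ restricts to a local maximum of $\Phi$.*

*Proof.* **A gadget.** Consider a layered branching program with at most $N$ edges, where $N\ge3$. Each inner node reads one bit and has two outgoing edges, labelled by the two literals $\ell_e\in\{0,1\}$ of that bit. Edges of the last layer are *final* and carry the output.

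Introduce a bit $t_e$ for each edge. Let $\mathrm{in}_e$ be the sum of these bits over edges entering the tail of $e$, with $\mathrm{in}_e=1$ at the root. Let $\mathrm{out}_e$ be their sum over edges leaving the head of $e$. Put $\omega_e=N+1-\mathrm{depth}(e)$, with root edges at depth 1. To *install* the program at strength $\sigma$ is to add to $Q$ the term
$$-\sigma\sum_et_e\big[2N^2(1-\ell_e)+\omega_e(1-\mathrm{in}_e)\big].$$
The field at $t_e$ is then
$$\sigma\big[-2N^2(1-\ell_e)-\omega_e(1-\mathrm{in}_e)+(\omega_e-1)\,\mathrm{out}_e\big]+\mathrm{ext}_e,$$
where $\mathrm{ext}_e$ comes from the rest of $Q$.

Assume $|\mathrm{ext}_e|<\sigma$ for all $e$, and consider a local maximum. An edge with a false literal has negative field, so it is off. Hence $\mathrm{out}_e\le1$, and an edge with $\mathrm{in}_e=0$ is also off. The edges that are on therefore form an initial segment of the computation path.

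At the last edge of this segment, and at the next path edge, the bracket vanishes. This gives the following rule.

> (★) If $\mathrm{ext}_e>0$ along the computation path, the whole path is on. If $\mathrm{ext}_e<0$ along it, every edge is off.

The gadget contributes at most $2N^3\sigma$ to the field of an input bit. It contributes nothing if no edge that is on reads that bit.

**The construction.** Order the bits $x$ of $\Phi$. Let $\pi_j(x)$ be the first bit in $V_j$ whose flip increases $\Phi$, or a default bit of $V_j$ if there is none. It depends only on levels $j-3,\dots,j+3$. Give level $j$ a *pointer*, a string of new bits naming an element of $V_j$. Unused names denote the default.

For each $j$, install four programs. All strengths and terms for level $j$ are multiplied by $4^{-j}$, and $R$ is a large integer.

| program | output | strength |
|---|---|---|
| $\mathcal H_j$ | $u_j(x)$ | $R$ |
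| $\mathcal F_j$ | the bit $i$ named by the pointer, and the values $u^0,u^1$ of $u_j$ at $x_i=0,1$ | $R$ |
| $\mathcal P_j$ | the name of $\pi_j(x)$ | $R^{-1}$ |
| $\mathcal C_j$ | whether the pointer equals that name | $R^{-4}$ |

Iterated addition and comparison take logarithmic space, so all four programs have polynomial size and can be built in polynomial time. Among the bits $x$, the first two read only $V_j$, and the last two read only levels $j-3,\dots,j+3$. The program $\mathcal F_j$ reads the pointer first and **never reads the bit $x_i$ that it names**. Its padding steps read a pointer bit.

Add the following terms.

- *Reward.* Let $e$ range over the final edges of $\mathcal H_j$, with outputs $u(e)$. Let $e'$ range over the final edges of $\mathcal F_j$, with outputs $(i,u^0,u^1)$. Add
$$\sum_eu(e)\,t_e\Big(1-\sum_{e'}t_{e'}\Big)+\sum_{e'}t_{e'}\big(u^0(1-x_i)+u^1x_i\big).$$
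- *Bias.* Add $R^{-2}t_e$ for each edge of $\mathcal P_j$, and $R^{-5}t_e$ for each edge of $\mathcal C_j$.
- *Steering.* For each final edge $e$ of $\mathcal P_j$ and each pointer bit $p$, add $\pm R^{-3}t_ep$. The sign is plus if the name output by $e$ has $p=1$.
- *Control.* For each final edge $e$ of $\mathcal C_j$, add $\pm R^{-6}t_e\big(\sum_{f\in\mathcal F_j}t_f-\sum_{f\in\mathcal H_j}t_f\big)$. The sign is plus if $e$ outputs "yes".

Each field has polynomially many terms, and they come from levels within distance three. So a polynomially bounded $R$ makes each power of $R$ dominate all lower ones. In particular, $|\mathrm{ext}_e|<\sigma$ in every program.

The function $Q$ is graded, with scale $4^{-l-3}R^{-6}$ on level $l$. Use one color for the bits $x$, one for the pointers, and one for each program type and parity of depth. This gives ten colors.

**Correctness.** Consider a local maximum of $Q$. By (★) and the biases, the paths of $\mathcal P_j$ and $\mathcal C_j$ are fully on. Now consider the final path edges of $\mathcal H_j$ and $\mathcal F_j$. The reward contributes to the field of either one $u_j(x)\ge0$ if the other is off, and exactly $0$ if the other is on.

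Suppose $\mathcal C_j$ outputs "no". By (★), the path of $\mathcal H_j$ is fully on, and then $\mathcal F_j$ is off. The pointer bits now feel only the steering term and the weaker gadget $\mathcal C_j$. They therefore spell the name of $\pi_j(x)$, a contradiction.

So every $\mathcal C_j$ outputs "yes". By (★), the path of $\mathcal F_j$ is fully on, and then $\mathcal H_j$ is off.

Suppose some flip increases $\Phi$, and let $i$ be the first such bit, on level $l$. Then $\pi_j(x)=i$ whenever $i\in V_j$. No edge of any $\mathcal H_j$ or $\mathcal F_j$ that is on reads $x_i$. Hence the field at $x_i$ is
$$\Phi(x)\big|_{x_i=1}-\Phi(x)\big|_{x_i=0}+O(4^{-l}N^3/R).$$
The difference is a non-zero multiple of $4^{-l-1}$, so it dominates the error. Flipping $x_i$ therefore increases $Q$, a contradiction. ∎

#### Step 3: convexification

**Lemma 11.** *Given a $K$-graded $Q$ on $n$ bits with a coloring by $\{1,\dots,10\}$, one can construct a convex quadratic $\Psi$ on at most $n(2nK)^{10}$ bits, each of whose stable states yields a local maximum of $Q$.*

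*Proof.* Let $D=nK$ and $M_a=(2D)^a$ for $0\le a\le10$. Replace a bit $i$ of color $a=a(i)$ by bits $\xi_{i1},\dots,\xi_{iM_a}$, and let $x_i$ now denote their average. Put
$$\Psi(\xi)=Q(x)+\sum_i\lambda_i\Big[\frac{x_i}{2M_{a-1}}+\frac D2x_i^2-\frac D{M_a^2}\sum_{u=1}^{M_a}\Big(u-\frac12\Big)\xi_{iu}\Big].$$
Since $|w_{ij}|\le K\sqrt{\lambda_i\lambda_j}$, Cauchy–Schwarz gives $\sum_{i\ne j}w_{ij}x_ix_j\ge-D\sum_i\lambda_ix_i^2$ for all real $x$. Hence $\Psi$ is convex.

Write $h_i=\partial_iQ(x)+\lambda_i/(2M_{a-1})$. Then
$$M_a\,\frac{\partial\Psi}{\partial\xi_{iu}}=h_i+\lambda_iD\Big(x_i-\frac{u-1/2}{M_a}\Big).$$
This is strictly decreasing in $u$. So in a stable state, the ones of block $i$ form an initial segment. Stability of the last one and of the first zero gives
$$x_i>0\ \Rightarrow\ h_i\ge-\frac{\lambda_i}{4M_{a-1}},\qquad x_i<1\ \Rightarrow\ h_i\le\frac{\lambda_i}{4M_{a-1}}.\tag{4}$$

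We show that $x$ is Boolean, by downward induction on the color. Let $i$ have color $a$. Its neighbors of higher color are Boolean by induction, and those of lower color take values in $M_{a-1}^{-1}\mathbb Z$. So $\partial_iQ(x)\in\lambda_iM_{a-1}^{-1}\mathbb Z$, and therefore $|h_i|\ge\lambda_i/(2M_{a-1})$. By (4), $x_i=1$ if $h_i>0$, and $x_i=0$ if $h_i<0$.

Since $x$ is Boolean, $\partial_iQ(x)\in\lambda_i\mathbb Z$. Also $0<h_i-\partial_iQ(x)\le\lambda_i/2$. Thus $x_i=1$ implies $\partial_iQ(x)\ge0$, and $x_i=0$ implies $\partial_iQ(x)<0$. So $x$ is a local maximum of $Q$. ∎

Lemmas 9, 10 and 11 compose to a polynomial-time reduction, which proves Lemma 7. ∎
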